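# Trading Cache Memory for Latency in Page Placement: A Tight Bound for Memory Factors of at Least 1.35

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Page-Placement problem, users in a metric space request pages from caches. Each cache can hold $m$ pages and serve $u$ users, and the goal is to minimize the total distance from users to their caches. For fixed $\gamma\ge1$ and $\varepsilon>0$, we give a randomized polynomial-time algorithm that places at most $(1+\varepsilon)u$ users and $\max\{(\gamma+\varepsilon)m,K\}$ pages on each cache, where $K$ depends only on $\gamma$ and $\varepsilon$. Its expected cost is within a factor $2+\varepsilon$ of optimal for $\gamma=1$, and within $1+2e^{-\gamma}+\varepsilon$ for $\gamma\ge1.35$. The constant $1+2e^{-\gamma}$ cannot be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 1 Introduction

A web cache can run out of two things: room for pages and capacity to serve requests. Copying a page to more caches shortens the trip its users make, but takes memory from other pages. Sending every user to the nearest copy may overload a few caches. Meyerson, Munagala and Plotkin [16] modeled these conflicts as the Page-Placement problem. For a set $C$ of identical caches, they obtained cost within a factor 5 of optimal while exceeding both capacities by a factor $O(\log|C|)$.

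We ask how small the cost can be made when the user capacity is exceeded by only a factor $1+\varepsilon$ and the memory by about a factor $\gamma$. Let $\gamma_0=1.3499\ldots$ be the root of $1/\gamma+e^{-\gamma}=1$. Define
$$\rho(\gamma)=1+2e^{-\gamma}\qquad(\gamma\ge\gamma_0),$$
and let $\rho$ be linear between $\rho(1)=2$ and $\rho(\gamma_0)<1.519$.

For fixed $\gamma$ and $\varepsilon$, our algorithm has expected cost at most $\rho(\gamma)+\varepsilon$ times optimal (Theorem 1). It exceeds the user capacity by at most a factor $1+\varepsilon$. It exceeds the memory by at most a factor $\gamma+\varepsilon$, except that a cache may always hold a constant number $K(\gamma,\varepsilon)$ of pages. This constant is very large, but it is independent of the instance. For example, roughly doubling the memory of large caches gives cost within 1.271 of optimal. As in [16], all caches have the same capacities and all pages have the same size.

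We also show that $1+2e^{-\gamma}$ is a hardness bound, even with no limit on the number of users (Theorem 2). The approximation threshold is therefore determined for every $\gamma\ge\gamma_0$. For $1\le\gamma<\gamma_0$ a gap remains.

### 1.1 Previous Work

The best previous result we know for Page-Placement is due to Guha and Munagala [11]. They obtain a constant approximation, reported as 13, while exceeding both capacities by constant factors. Without user capacities the problem is called data placement, and memory can then be respected exactly. Baev, Rajaraman and Swamy [1] obtain a factor 10, and Etesami [9] obtains $1+2e$. For capacitated $k$-median, constant factors depending on $\varepsilon$ are known with $1+\varepsilon$ capacity violation [5, 7].

The curve $1+2e^{-\gamma}$ comes from uncapacitated facility location. It is a lower bound there by the arguments of [10, 13], which we adapt. Byrka and Aardal [3] attained it for $\gamma\ge1.678$. Recently OpenAI [17] obtained $1+2/e+\varepsilon$ for $k$-median, and Hajiaghayi, Mahdian and Mirrokni [12] reached the approximation threshold for facility location. These results do not control the load of a facility.

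Our opening process builds on the iterative rounding of Byrka, Guo, Hu, Li, Wan and Wang [4], in which opening a facility erases nearby ones. Our hard rule is essentially their rule, and they prove the factor 2 without load constraints. Distance-dependent erasure, and a potential that continues to track a user after a first connection, appear in [17]. Our soft rule and potentials are designed so that prices on load are paid with factor one. We also use filtering [15], the primal-dual method of [14], convex decomposition [6], and Beck–Fiala rounding [2]. Moving users to caches before solving a linear program is an idea from [16].

### 1.2 Organization of the Paper

Section 2 gives the algorithm for Page-Placement, assuming a lemma about a single page. Section 3 analyzes a random process that opens copies of a page, and Section 4 uses it to prove that lemma. Section 5 lists open problems. Appendix A contains a coarse rounding procedure and the lower bound.

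## 2 The Page-Placement Problem

Users $j$ and caches $c$ lie in a metric $d$, and user $j$ requests page $p(j)$. We must store at most $m$ pages in each cache and assign each user to a cache holding its page, with at most $u$ users per cache. The cost is the total assignment distance. We assume the instance is feasible, and use the following relaxation $\mathrm{LP}(m,u)$:
$$\text{Minimize }\sum_{j,c}d(j,c)x_{jc}$$
$$\sum_c x_{jc}=1,\qquad 0\le x_{jc}\le y_{c,p(j)}\le1,\qquad \sum_p y_{cp}\le m,\qquad \sum_j x_{jc}\le u .$$
If users have weights, these multiply their terms in the objective and in the last constraint. We write $L_{cp}=\sum_{j:p(j)=p}x_{jc}$ and ignore pairs with $L_{cp}=0$.

Small parameters are reciprocals of integers. Constants in $O(\cdot)$ depend only on $\gamma$, and those in $O_\delta(\cdot)$ may also depend on $\delta$.

### 2.1 Algorithm

We combine two rounding procedures. The first treats one page, so we drop the page index. It has the right cost, but leaves a little demand unserved and controls most resources only in expectation.

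**Lemma 1.** *For fixed $\gamma\ge1$ and small $\delta>0$ there are constants $N\ge1/\delta$ and $N'$ with the following property. Let $\nu\ge1$, and let $(x,y)$ be a fractional solution for one page. Call $c$ a* hub *if $L_c\ge N\nu$, and* light *otherwise. In polynomial time we can sample a set $S$ of light caches and a fractional assignment $z$ to $S$ and the hubs, with unserved fractions $r_j=1-\sum_cz_{jc}\ge0$, such that always*
$$\sum_jz_{jc}\le N'\nu\quad(c\text{ light}),\qquad \sum_j(z_{jc}+r_jx_{jc})\le(1+3\delta)L_c\quad(c\text{ a hub}).\tag{1}$$
*Moreover, for every light cache $c$ and every user $j$,*
$$\begin{aligned}
\Pr[c\in S]&\le(\gamma+O(\delta))(y_c+\delta L_c/\nu), & E[r_j]&=O(\delta),\\
E\sum_jz_{jc}&\le(1+O(\delta))L_c, & E[\mathrm{cost}(z)]&\le(\rho(\gamma)+O(\delta))\,\mathrm{cost}(x).
\end{aligned}\tag{2}$$

The proof occupies Sections 3 and 4. The second procedure treats all pages together. It controls every cache, but loses a large constant in cost.

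**Lemma 2.** *Suppose users have weights and $m\ge4/\varepsilon^4$. Given a solution of $\mathrm{LP}(m,u)$ of cost $Z$, we can find in polynomial time a placement with at most $(1+O(\varepsilon))m$ pages per cache, and a fractional assignment to it with loads at most $(1+O(\varepsilon))u$ and cost $O(Z/\varepsilon^3)$.*

*Proof.* See Appendix A. ∎

Set $\tau=\varepsilon^4$ and $\delta=\tau^3$, and let $K_0$ be a large constant. If $m<K_0$, raise $m$ to $K_0$; this cannot increase the optimum. If now $u\le m$, the memory bound is redundant and a minimum cost flow solves the problem. Otherwise put $\nu=u/m$ and proceed as follows.

1. Find an optimal solution $(x,y)$ of $\mathrm{LP}(m,u)$, of value $Z^*\le OPT$.
2. Apply Lemma 1 to each page independently, obtaining sets $S_p$ and an assignment $z$.
3. Split each user $j$ into *portions*: one of weight $z_{jc}$ located at each cache $c$, and one of weight $r_j$ located at $j$.
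4. Solve $\mathrm{LP}((\gamma+5\tau)m,(1+5\tau)u)$ with the portions as users, and round it by Lemma 2.
5. Keep the resulting placement. Assign the original users by a minimum cost flow, with the load bound from step 4 rounded up.

### 2.2 Analysis

We will show that the program in step 4 is always feasible and has expected value $O(\tau)Z^*$. Step 2 may overload some caches. We empty these and send their users back along $x$. This may force us to empty further caches, and averaging over the successive layers makes the overflow at the boundary small.

Let $W$ be a set of caches. A portion is *released* if it is unserved or is assigned by $z$ to a cache of $W$. Write $z_j(W)=\sum_{c\in W}z_{jc}$. With sums over the users of $p$, define
$$a_{cp}(W)=\frac1{L_{cp}}\sum_jx_{jc}\bigl(r_j+z_j(W)\bigr)$$
when $c$ is light for $p$. When $c$ is a hub for $p$, use the same formula without $r_j$. Put
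$$w_{cp}=\frac{y_{cp}}m+\frac{L_{cp}}u,\qquad Q_c(W)=\sum_pw_{cp}\,a_{cp}(W).$$
Note that $\sum_pw_{cp}\le2$. Let $M_c$ be the number of pages with $c\in S_p$. Let $T_c$ be the sum over pages of the applicable left-hand side of (1).

**Lemma 3.** *For every $W$ there is a fractional solution for the portions with these properties.*

- *A cache in $W$ has memory at most $(1+\delta)m$ and load at most $u$.*
- *A cache $c\notin W$ has memory at most $M_c+\delta m+m\min\{1,Q_c(W)/\tau\}$ and load at most $(1+2\tau)T_c+u\min\{1,Q_c(W)\}$.*
- *With $Z_j=\sum_cd(j,c)x_{jc}$, the cost is at most*
$$\sum_jr_jZ_j+\sum_j\sum_{c\in W}z_{jc}\bigl(d(j,c)+Z_j\bigr)+2\tau\bigl(Z^*+\mathrm{cost}(z)\bigr).$$

*Proof.* Unreleased portions stay at their caches. A released portion of $j$ sends a share $x_{jc}$ to each cache $c$. Call $(c,p)$ *quiet* if it is light and $a=a_{cp}(W)\le\tau$. A share arriving at a pair that is not quiet is served there. A share arriving at a quiet pair is forwarded: for each user $j'$ of $p$ and each $c'\notin W$, the fraction
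$$\frac{x_{j'c}\,z_{j'c'}}{(1-a)L_{cp}}$$
travels through $j'$ to $c'$. These fractions sum to one.

The weight arriving at a quiet pair is $aL_{cp}$, so the route above carries at most $2\tau x_{j'c}z_{j'c'}$. Forwarding therefore multiplies the load of unreleased portions by at most $1+2\tau$, and costs at most $2\tau(Z^*+\mathrm{cost}(z))$.

Store $p$ fully at its hubs and at $S_p\setminus W$. At every other pair that is not quiet, store the fraction $y_{cp}$. This supports the assignment. A cache is a hub for at most $u/(N\nu)\le\delta m$ pages. The shares served on arrival at $(c,p)$ weigh at most $L_{cp}$. More precisely, they weigh at most $a_{cp}(W)L_{cp}$, plus, at a hub, the term $\sum_jr_jx_{jc}$ already counted in $T_c$. Finally, the light pairs at $c$ that are not quiet have total $y$-value at most $m\min\{1,Q_c(W)/\tau\}$. The bounds follow. ∎

Now define an increasing sequence of sets:
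$$W_0=\{c: M_c>(\gamma+\tau)m\ \text{ or }\ T_c>(1+\tau)u\ \text{ or }\ Q_c(\emptyset)>\tau^2/2\},$$
$$W_{t+1}=W_0\cup\{c:Q_c(W_t)>\tau^2\}.$$

**Lemma 4.** *If $K_0$ is large enough, then $\Pr[c\in W_t]\le\tau$ for every $c$ and every $t\le1/\tau$, even conditioned on the sample of any one page.*

*Proof.* Let $\beta_t(k)$ be the largest probability that a given cache lies in $W_t$, conditioned on any values of the samples of at most $k$ pages.

Replace the hub terms of $T_c$ by their bounds in (1). Then each of $M_c/m$, $T_c/u$ and $Q_c(\emptyset)$ is a constant plus a sum of independent nonnegative terms of size $O_\delta(1/m)$, one per page. By (2), their means are at most $\gamma+O(\delta)$, $1+O(\delta)$ and $O(\delta)$. Fixing $k$ terms moves a mean by $O_\delta(k/m)$. Chebyshev's inequality gives $\beta_0(k)=O_\delta(1/m)$ for $k\le1+1/\tau$.

We can write $a_{cp}(W)=a_{cp}(\emptyset)+\sum_{c'\in W}A_p(c,c')$, where the nonnegative matrix $A_p$ has row sums at most one and depends only on the sample of $p$. If $c\in W_{t+1}\setminus W_0$, then
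$$\sum_pw_{cp}\sum_{c'\in W_t}A_p(c,c')>\tau^2/2 .$$
To bound the expectation of the term for $p$, condition on the sample of $p$ as well. Markov's inequality then gives
$$\beta_{t+1}(k)\le\beta_0(k)+(4/\tau^2)\,\beta_t(k+1).$$
Hence $\beta_t(1)=O_\delta(1/m)$ for $t\le1/\tau$. ∎

**Theorem 1.** *For fixed $\gamma\ge1$ and $\varepsilon>0$ there are a constant $K$ and a randomized polynomial-time algorithm for Page-Placement with the following guarantees. Every cache receives at most $\max\{(\gamma+\varepsilon)m,K\}$ pages and at most $(1+\varepsilon)u$ users. The expected cost is at most $(\rho(\gamma)+\varepsilon)\,OPT$.*

*Proof.* Average the solutions of Lemma 3 for $W_0,\dots,W_{1/\tau-1}$, and fix a cache $c$. If $c\in W_t$, the first bound of that lemma applies. Otherwise $c\notin W_0$, and also $Q_c(W_t)\le\tau^2$ unless $c\in W_{t+1}$. This exception occurs for at most one $t$, which has weight $\tau$ in the average. The average thus has memory at most $(\gamma+5\tau)m$ and load at most $(1+5\tau)u$, so step 4 is always feasible.

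By (2) and Lemmas 3 and 4, the program in step 4 has expected value $O(\tau)Z^*$. Lemma 2 turns this into $O(\tau/\varepsilon^3)Z^*=O(\varepsilon)Z^*$. Moving the portions back to their users adds at most $\mathrm{cost}(z)$. We obtain a fractional assignment to an integral placement, of expected cost $(\rho(\gamma)+O(\varepsilon))Z^*$.

The flow in step 5 is integral and costs no more. Rounding up the load bound is harmless because $u>K_0\ge1/\varepsilon$. It remains to rescale $\varepsilon$ and set $K=(\gamma+\varepsilon)K_0$. ∎

The capacity bounds hold for every outcome. Taking the best of several runs gives the cost bound with high probability, after another rescaling of $\varepsilon$.

### 2.3 A Matching Lower Bound

**Theorem 2.** *Fix $\gamma\ge1$, $K\ge0$ and $\rho'<1+2e^{-\gamma}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm stores at most $\gamma m+K$ pages per cache and has expected cost at most $\rho'\,OPT$, even if it may ignore the user capacity.*

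*Proof.* See Appendix A. ∎

## 3 Opening Copies with Prices on Load

We now consider a finite set of *pieces*, each representing a fraction $g=1/\Delta$ of a copy of one page, where $\Delta$ is an integer. Piece $i$ has a location and a price $\lambda_i\ge0$. A user $j$ served by $i$ pays $d(j,i)+\lambda_i$. Put
$$q_i(s)=\bigl(d(i,s)+\lambda_s-\lambda_i\bigr)_+ ,$$
which bounds the extra payment when a user switches from $i$ to $s$. Each piece $i$ *watches* a given set $A_i$ of pieces, with $i\in A_i$. We are also given a set $S_0$ of initially open pieces and a number $D_{\max}>0$.

### 3.1 Algorithm

All pieces start *active*. Each has two independent Poisson clocks: a firing clock of rate $g$ and a retirement clock of rate $1/\delta$. When the firing clock of an active piece ticks, the piece *fires* and is open from then on.

Piece $i$ keeps a budget $X_i$ and the quantity
$$D_i=\min\bigl(\{D_{\max}\}\cup\{q_i(s):s\in A_i\text{ open}\}\bigr).$$
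It becomes inactive at the first tick of its retirement clock at which $X_i=0$.

While its budget is positive, the piece chooses a radius $R\le D$ and charges $p_s$ for the active $s\in A_i$. (We omit the index $i$.) All other charges are zero. When $s$ fires, $X$ falls by $p_s$. Write $\sigma=g\sum_sp_s$. All pieces use the same one of the following rules.

**Hard rule.** The initial budget is $X^0=1$. Among the active $s\in A_i$ with $q(s)<D$, the $\Delta$ with smallest $q(s)$ get charge 1, and $R$ is the largest of their $q$-values. If there are fewer than $\Delta$, all get charge 1 and $R=D$. The budget also drops to zero spontaneously at rate $1-\sigma$, using private randomness.

**Soft rule.** The initial budget is $X^0=\gamma_0$. Let
$$k(x)=\frac{\gamma_0(1-x)}{\gamma_0-x}\quad(0\le x\le1),\qquad k(x)=0\quad(x>1).$$
Set $p_s=\min\{X,k(q(s)/R)\}$, where $R$ is the largest number in $(0,D]$ for which $\sigma\le1$. If there is no such number, set $R=0$. In that case either $D=0$, and we make all charges zero, or the pieces with $q(s)=0$ alone give $\sigma>1$, and we charge only these, scaled down to make $\sigma=1$. Between firings, $X$ decreases at speed $1-\sigma$.

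Under both rules $\sigma\le1$, with equality unless $R=D$. A positive budget has drift $-1$, so it reaches zero in expected time at most $X^0$. Hence a piece ever fires with probability at most $g(X^0+\delta)$.

### 3.2 Analysis

Fix a user $j$ with a nonempty set $F$ of at most $\Delta$ pieces. For $i\in F$ put $c_i=d(j,i)+\lambda_i$ and $h_i=2d(j,i)$. Say that $i$ *covers* $j$ if every $s\in F\setminus A_i$ has $q_i(s)$ at least the initial value of $D_i$.

Fix also a penalty $P\ge0$, and assume that each $i\in F$ either covers $j$ or has $c_i\ge P$. The user's current payment is
$$V=\min\{P,\ \min_{i\in F}(c_i+D_i)\}.$$
Let $U_i=(V-c_i)_+\le D_i$, and let $U_i^s$ be its value if $s$ fires now. Let $F'$ be the active part of $F$.

When $s\in F'$ fires, $V$ becomes exactly $\min\{V,c_s\}$, since $c_i+q_i(s)\ge c_s$ for all $i\in F$, with equality for $i=s$. The triangle inequality gives $q_i(s)\le(h_i+c_s-c_i)_+$. Therefore
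$$s\in F',\quad U_i^s<U_i\quad\Longrightarrow\quad q_i(s)\le U_i^s+h_i.\tag{3}$$

We will attach to each $i\in F$ a bounded *loss* $\ell_i$, equal to $U_i$ once $X_i=0$. We want its drift (expected rate of change) to satisfy
$$\mathrm{drift}(\ell_i)\le(1-g|F'|)\,U_i+g\sum_{s\in F'}U_i^s.\tag{4}$$
This is immediate once $X_i=0$, because $U_i$ never increases. If $c_i\ge P$ we take $\ell_i=U_i=0$. So we need only treat pieces that cover $j$ and have positive budget.

**Lemma 5.** *Under the hard rule there is a loss satisfying (4) with initial value at most $h/2$.*

*Proof.* While $X=1$, the radius $R$ never decreases: the active set only shrinks, and an uncharged active piece of $A_i$ has $q(s)\ge R$. Let $\bar U=\min\{U,R\}$ and $\ell=\frac12(\bar U-R+h)_+$. This does not increase while $X=1$.

The budget drops to zero at total rate one, and the new loss is then at most $\bar U$. If the cause is a firing of $s\in F'$, the new loss is $U^s$.

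Let $F''$ be the uncharged part of $F'$. Each $s\in F''$ has $q(s)\ge R$, using coverage when $s\notin A_i$. By (3), if $U^s<\bar U$ then $U^s\ge R-h$. So $(\bar U-U^s)_+\le2\ell$, and a firing of $s$ lowers $\ell$ by at least $\frac12(\bar U-U^s)_+$. Hence
$$\mathrm{drift}(\ell)\le-\ell+(1-g|F'|)\bar U+g\sum_{F'\setminus F''}U^s+g\sum_{F''}\Bigl(\bar U-\tfrac12(\bar U-U^s)_+\Bigr).$$
Each term of the last sum is at most $U^s+\ell$, and $g|F''|\le1$. This gives (4). ∎

For the soft rule, let
$$G(X)=\frac{\gamma_0e^{-X}+1-X}{\gamma_0+1},\qquad \Psi(X,D)=\min\{D,h\}\,e^{-X}+(D-h)_+\,G(X).$$
Put $\alpha=\gamma_0/(\gamma_0+1)$. Since $\gamma_0e^{-\gamma_0}=\gamma_0-1$, the convex decreasing function $G$ has $G(\gamma_0)=0$ and $G'(\gamma_0)=-\alpha$. On $[0,\gamma_0]$ we therefore have
$$\max\{1-X,\ \alpha(\gamma_0-X)\}\le G(X)\le e^{-X}.\tag{5}$$

**Lemma 6.** *Let $0\le x\le1$, $0\le X\le\gamma_0$, and $\psi(X)=-\partial_X\Psi(X,1)$.*

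*(a) If $0\le p\le\min\{X,k(x)\}$, then $\Psi(X-p,x)\le\Psi(X,1)+p\,\psi(X)$.*

*(b) If $p=k(x)\le X$, then $(1-p)\psi(X)\le\Psi(X,1)+(x-h)_+\dfrac{X-p}{\gamma_0+1}$.*

*Proof.* We may assume $h\le1$. Then
$$\Psi(X,1)=Be^{-X}+\frac{(1-h)(1-X)}{\gamma_0+1},\qquad B=h+\alpha(1-h)\in[\alpha,1].$$
The condition $p\le k(x)$ is equivalent to
$$(1-x)(\gamma_0-p)\ge p\,\gamma_0e^{-\gamma_0},\tag{6}$$
with equality when $p=k(x)$.

(a) We have $\Psi(X-p,1)-\Psi(X,1)-p\psi(X)=Be^{-X}(e^p-1-p)$. By (5), $\Psi(X-p,1)-\Psi(X-p,x)\ge(1-x)\alpha(\gamma_0-X+p)$. Using (6), it suffices to show
$$e^{-X}(e^p-1-p)\le\frac{\alpha p\,\gamma_0e^{-\gamma_0}}{\gamma_0-p}\,(\gamma_0-X+p)\qquad(p\le X\le\gamma_0).$$
The left side is convex in $X$ and the right side is linear, so we check the endpoints.

At $X=\gamma_0$ we need $(e^p-1-p)(1-p/\gamma_0)\le\alpha p^2$. This holds because $e^p-1-p\le\frac{p^2}{2(1-p/3)}$, $\gamma_0<3$ and $\alpha>\frac12$.

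At $X=p$ the left side is at most $p^2/2$. Since $p(\gamma_0-p)\le\gamma_0^2/4$, the right side is at least $4\alpha e^{-\gamma_0}p^2$. This suffices because $\alpha e^{-\gamma_0}=\frac{\gamma_0-1}{\gamma_0+1}>\frac18$.

(b) We have
$$(1-p)\psi(X)-\Psi(X,1)=-pBe^{-X}+(1-h)\frac{X-p}{\gamma_0+1}.$$
Now $1-h\le(x-h)_++(1-x)$, and equality in (6) gives $(1-x)\frac{X-p}{\gamma_0+1}\le p\alpha e^{-\gamma_0}\le pBe^{-X}$. ∎

**Lemma 7.** *Under the soft rule there is a loss satisfying (4) with initial value at most $he^{-\gamma_0}$.*

*Proof.* Define
$$\ell(X,D,U)=\min\Bigl\{U\Bigl(1-\frac X{\gamma_0+1}\Bigr),\ \min_{X\le Y\le\gamma_0}\bigl[\Psi(Y,D)+U(Y-X)\bigr]\Bigr\}.$$
This is nondecreasing in $D$ and $U$, and is at most $he^{-\gamma_0}$ at $X=\gamma_0$. For $U\le D$, (5) gives $\ell\ge U(1-X)$. In particular $\ell=U$ at $X=0$.

Let $\ell$ denote the current loss and $\ell^s$ the loss after a firing of $s$. We will find $\phi\in[0,U]$ such that:

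- (i) $\ell^s\le\ell+p_s\phi$ for every active $s$;
- (ii) $\ell^s\le\ell+p_s\phi+U^s-\phi$ for every $s\in F'$;
- (iii) if $R=D$, a continuous decrease of $X$ raises $\ell$ at rate at most $\phi$ per unit.

The continuous decrease has speed $1-\sigma$, which is zero unless $R=D$. So the drift is then at most $\sigma\phi+(1-\sigma)\phi+g\sum_{F'}(U^s-\phi)$, which implies (4).

If $R=0$, take $\phi=0$. A charged firing makes $U=\ell=0$, and if $D=0$ these are zero already.

Otherwise scale distances and prices so that $R=1$. Put $\bar U=\min\{U,1\}$ and $\bar\ell=\ell(X,1,\bar U)\le\ell$, with equality if $R=D$. We will choose $\phi\le\bar U$. Consider a firing of $s$, and write $p=p_s$ and $x=\min\{1,q(s)\}$.

If $p=0$, (i) holds by monotonicity. If $p>0$, the new $D$ is $x$ and $U^s\le\bar U$. So (i) follows from
$$\ell(X-p,x,\bar U)\le\bar\ell+p\phi.\tag{7}$$

If $U^s\ge\phi$, (ii) follows from (i). Otherwise (3) gives $(x-h)_+\le U^s<\bar U$. Also $p=\min\{X,k(x)\}\le1$, using coverage when $s\notin A_i$. Bounding $\ell^s$ by the first term of its minimum, we see that (ii) follows from
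$$(1-p)\phi\le\bar\ell+U^s\,\frac{X-p}{\gamma_0+1}.\tag{8}$$
If $p=X$, this holds because $\bar\ell\ge\bar U(1-X)$. So in (8) we may assume $p=k(x)<X$. There are three cases.

*Case 1: $\bar\ell$ equals the first term of its minimum.* Take $\phi=\bar U/(\gamma_0+1)$. That term is linear in $X$, which gives (7) and (iii). Also $\phi\le\bar\ell$, which gives (8).

*Case 2: Case 1 fails and $\psi(X)\le\bar U$.* By convexity the inner minimum is attained at $Y=X$, so $\bar\ell=\Psi(X,1)$. Take $\phi=\psi(X)$. Then (iii) is clear, and (7) and (8) follow from the two parts of Lemma 6.

*Case 3: Case 1 fails and $\psi(X)>\bar U$.* The inner minimum is attained at some $Y$ with $\psi(Y)\ge\bar U$. Take $\phi=\bar U$. Keeping the same $Y$ proves (7) and (iii). Lemma 6(b), applied at $Y$, gives
$$(1-p)\bar U\le\Psi(Y,1)+U^s\frac{Y-p}{\gamma_0+1}\le\Psi(Y,1)+\bar U(Y-X)+U^s\frac{X-p}{\gamma_0+1},$$
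which is (8). ∎

Let $\kappa=\frac12$ for the hard rule and $\kappa=e^{-\gamma_0}$ for the soft rule.

**Lemma 8.** *Suppose each $i\in F$ covers $j$ or has $c_i\ge P$. At the first time when all budgets in $F$ are zero,*
$$E[V]\le(1-g|F|)P+g\sum_{i\in F}(c_i+\kappa h_i).$$

*Proof.* Let $\Phi=V-g\sum_{i\in F}(U_i-\ell_i)$. Initially $\Phi$ is at most the right-hand side, because $V\le P$ and $V-U_i\le c_i$. At the stated time $\Phi=V$. Inactive pieces contribute nothing to the sum.

Consider the part $V-g\sum_{F'}U_i$. A firing outside $F$ does not increase it, since $V$ falls at least as much as any $U_i$ and $g|F'|\le1$. A firing of $s\in F'$ lowers $V$ by $U_s$. Therefore
$$\mathrm{drift}(\Phi)\le g\sum_{i\in F'}\Bigl[-U_i+g\sum_{s\in F'}(U_i-U_i^s)+\mathrm{drift}(\ell_i)\Bigr],$$
which is at most zero by (4). So $\Phi$ is a bounded supermartingale, and optional stopping applies. ∎

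## 4 The Single-Page Problem

We now prove Lemma 1. We use convex decomposition, as in [6], in the following form.

**Lemma 9.** *Let $\mathcal V$ be a finite set of rational vectors of polynomial bit length, and let $b$ be rational. Suppose that for each price vector $\pi\ge0$ we can find in polynomial time some $v\in\mathcal V$ with $\pi\cdot v\le\pi\cdot b$. Then in polynomial time we can find a convex combination of vectors of $\mathcal V$ that is at most $b$.*

*Proof.* The assumed algorithm separates every $\pi\ge0$ from the system $\{\pi\ge0:\pi\cdot(v-b)\ge1\ \forall v\in\mathcal V\}$. The ellipsoid method finds an infeasible subsystem of polynomial size. Farkas' lemma gives the combination, supported on its vectors. ∎

A *configuration* is a pair $(S,z)$ satisfying (1). We put prices on the quantities in (2): the indicators of $c\in S$, the fractions $r_j$, the light loads, and the cost. Let $\lambda_c$ be the price of load at $c$, and absorb the price of cost into $d$.

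Hubs cannot be handled by prices. A single page may supply most of a hub's load, so a bound in expectation would not suffice in Section 2. Instead we make the process local, so that hub loads are concentrated.

### 4.1 Algorithm

We use the hard rule if $\gamma=1$ and the soft rule if $\gamma\ge\gamma_0$. For an intermediate $\gamma$, we toss a coin at the start and run the procedure for $1$ or for $\gamma_0$, with mean $\gamma$. This gives the linear part of $\rho$.

The constants $\eta,\Delta,M,T,k,\Gamma,N,N'$ below are chosen in this order, to suit both rules. We take $\eta$ very small in terms of $\delta$, and $\Delta=2/\eta^3$.

**Pieces.** For a light cache $c$, put $y'_c=y_c+\delta L_c/\nu$. Lay arcs of lengths $x_{jc}$ end to end around a circle of circumference $y'_c$. Every point lies in at most $\lceil L_c/y'_c\rceil\le2\nu/\delta$ arcs. Choose $\omega$ uniformly in $[0,g)$, independently for each cache. Each of the points $\omega,\omega+g,\dots$ in $[0,y'_c)$ is a piece, located at $c$ and with price $\lambda_c$.

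Let $\bar x_j$ be the total $x$-assignment of $j$ to hubs. Let $F_j$ consist of any $\lfloor\Delta(1-\bar x_j-\eta)_+\rfloor$ pieces in the arcs of $j$. If there are too few, call $j$ *short* and set $F_j=\emptyset$. Let $J_i=\{j:i\in F_j\}$ and $n_i=|J_i|\le2\nu/\delta$. Discard pieces with $n_i=0$.

**Watching.** Each piece $i$ draws $M$ independent uniform users from $J_i$. It watches the union $A_i$ of their sets $F_j$.

**Opening.** Let $t_0=\gamma-X^0+\delta$. Put each piece in $S_0$ independently with probability $\theta=1-e^{-gt_0}$. Run the process of Section 3 with $D_{\max}=1+\eta^{-1}\max_{j,c}(2d(j,c)+\lambda_c)$. Let $S$ be the set of caches with an open piece.

**Assignment.** Given $S$, compute by linear programming a vertex $z$ of minimum total price subject to (1).

### 4.2 Analysis

Cache $c$ has $\Delta y'_c$ pieces in expectation. Each opens with probability at most $g(t_0+X^0+\delta)$, so
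$$\Pr[c\in S]\le(\gamma+2\delta)\,y'_c.\tag{9}$$
We now construct a good assignment to $S$ and the hubs. It is needed only for the analysis, since the algorithm finds one at least as cheap.

The number of pieces in an interval of length $l$ has mean $\Delta l$ and variance at most $\Delta l$, and an arc consists of at most two intervals. By Chebyshev's inequality, a user is short with probability at most $2/(\eta^2\Delta)=\eta$. Short users are left unserved. From now on we condition on the pieces and the sets $F_j$, unless stated otherwise.

**Lemma 10.** *For a uniformly random $j\in J_i$, the probability that $i$ fails to cover $j$ is at most $1/(\theta M)$.*

*Proof.* Regard $j$ as an $(M+1)$st draw for $i$. Sort the pieces of all $M+1$ draws by $q_i$, breaking ties in a fixed order. Consider the prefix ending at the first member of $S_0$, or the whole list if there is none. Its expected length is at most $1/\theta$.

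If $i$ fails to cover $j$, the first piece of $F_j\setminus A_i$ lies in this prefix and belongs to no other draw. The number of draws that are the sole owner of a piece in the prefix is at most its length. The draws are exchangeable, so the bound follows. ∎

Call $(j,i)$, where $i\in F_j$, *exceptional* if $i$ fails to cover $j$ with probability greater than $\eta/\Delta$. Take $M\ge\Delta^3/(\eta^2\theta)$. By Lemma 10, $(j,i)$ is then exceptional for at most a fraction $\eta/\Delta^2$ of the users $j\in J_i$.

If $j$ has an exceptional pair, let $i(j)$ be the piece minimizing $d(j,i)+\lambda_i$ among such pairs. We allow this user to *follow* another one. It walks to $i(j)$, then to a uniform user of $J_{i(j)}$, and repeats until it reaches a user with no exceptional pair. It copies that user's assignment. We use the fractional assignment obtained by averaging over the walk.

The transition matrix of the walk has column sums at most $\Delta\cdot\eta/\Delta^2=\eta/\Delta$. So the walk terminates almost surely, and each user receives expected total weight at most $2\eta/\Delta$ from all walks together. A visit to $j'$ accounts for distance at most $2\sum_{i\in F_{j'}}d(j',i)$. Following therefore has two effects:

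- It multiplies the loads and cost of the direct assignments by at most $1+2\eta$.
- Beyond the first steps $d(j,i(j))$, it adds distance at most $4\eta g\sum_j\sum_{i\in F_j}d(j,i)$.

The law of the walk depends only on the data on which we have conditioned.

Next we decide who uses the hubs. For a user that is not short, let $\chi_j=1-g|F_j|$. Then $\chi_j>0$ and $\bar x_j\le\chi_j\le\bar x_j+2\eta$. In the notation of Section 3, let $C_j$ be the minimum of $c_i+D_i$ over $i\in F_j$, taken when all budgets in $F_j$ have first reached zero. If $i(j)$ exists, include $c_{i(j)}$ in this minimum. Reset $C_j$ to zero if $F_j$ is empty or if some non-exceptional piece of $F_j$ fails to cover $j$.

**Lemma 11.** *Condition also on the sets $A_i$. There is an event "$j$ exits", of probability $\chi_j$ and determined by $C_j$ and a private coin, such that*
$$E[C_j;\ j\text{ does not exit}]\le g\sum_{i\in F_j}\bigl(\lambda_i+\rho(\gamma)\,d(j,i)\bigr).$$

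*Proof.* Fix $P\ge0$, and let $b=\chi_jP+g\sum_{F_j}c_i$ and $H=g\sum_{F_j}h_i$. For every value of $S_0$, Lemma 8 gives $E\min\{C_j,P\}\le b+\kappa H$. Here we use the penalty $\min\{P,c_{i(j)}\}$ if $i(j)$ exists.

Generate $S_0$ by running Poisson clocks of rate $g$ for time $t_0$, and add a dummy clock of rate $\chi_j$. The clocks of $F_j$ and the dummy have total rate one. If one of them ticks, the first tick bounds $\min\{C_j,P\}$ by $c_i$ or by $P$, and this bound has mean $b$. None ticks with probability $e^{-t_0}$. Thus
$$E\min\{C_j,P\}\le b+e^{-t_0}\kappa H.$$

Let $j$ exit when $C_j$ lies in the top $\chi_j$ fraction of its distribution, with ties broken by the coin. Let $P$ be the corresponding threshold. Subtract $\chi_jP$ from both sides, and use $1+2\kappa e^{-t_0}\le\rho(\gamma)$. ∎

We now show that most outcomes are determined locally. The history of piece $i$ up to time $t$ is determined by the private randomness of the pieces in $A_i$ (their clocks and coins) and by the state of each $s\in A_i$ just before each of its ticks up to time $t$.

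A *chain* for $j$ is a sequence $i_0\in F_j,\ i_1\in A_{i_0},\dots,i_k\in A_{i_{k-1}}$, together with firing or retirement ticks of $i_1,\dots,i_k$ at decreasing times in $[0,T]$. Let $\mathcal E_j$ be the event that $j$ has no chain and all budgets in $F_j$ are zero by time $T$. Since $|A_i|\le M\Delta$,
$$\Pr[\text{not }\mathcal E_j]\le\frac{\Delta\gamma_0}T+\Delta\,\frac{\bigl(M\Delta(g+1/\delta)T\bigr)^k}{k!}\le\eta$$
for large $T$ and then large $k$.

Let $B_j$ be the set of pieces reachable from $F_j$ in at most $k$ watching steps, so that $|B_j|\le\Delta(M\Delta)^k$. Given the sets $A_i$, the private randomness of $B_j$ determines whether $\mathcal E_j$ holds, and determines $C_j$ when it does. Call $j$ and $j'$ *neighbors* if $B_j$ meets $B_{j'}$.

**Lemma 12.** *There is a constant $\Gamma$ such that each user has more than $\Gamma\nu$ neighbors with probability at most $\eta$.*

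*Proof.* We have $\Pr[s\in A_i]\le M|J_i\cap J_s|/n_i$. Hence $\sum_in_i\Pr[s\in A_i]\le M\Delta n_s$.

Expose $B_j$ and the draws of its pieces. The other draws remain independent. Each neighbor lies in $J_{i_0}$ for some watching path $i_0,\dots,i_r$ of distinct pieces, where $r\le k$ and only $i_r$ lies in $B_j$. Applying the preceding inequality along such paths bounds the expected number of neighbors by $|B_j|(k+1)(M\Delta)^k\cdot2\nu/\delta$. Now apply Markov's inequality. ∎

A user that is not short *fails* if any of the following occurs:

- a non-exceptional piece of $F_j$ does not cover it;
- $\mathcal E_j$ does not hold;
- it has more than $\Gamma\nu$ neighbors;
- it does not exit, and $C_j\ge D_{\max}$.

Each has probability at most $\eta$, the last by Lemma 11 and Markov's inequality. Failed users are unserved. Every other user that is not short is treated as follows.

- If it exits, it sends the fraction $\mu_{jc}=x_{jc}/\chi_j$ to each hub $c$, and the rest is unserved.
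- Otherwise, if $C_j=c_{i(j)}$, it follows.
- Otherwise $C_j=c_i+q_i(s)$ for some $i\in F_j$ and some open $s\in A_i$. It goes to $s$ and pays at most $C_j$.

Exits leave an expected fraction at most $\chi_j-\bar x_j\le2\eta$ unserved. So $E[r_j]=O(\eta)$ for every user that is not short. This includes followers, since the law of their walk is fixed by our conditioning and it ends at users that are not short.

Users sent directly to the same piece are neighbors, so there are at most $\Gamma\nu$ of them. A light cache has at most $\lceil\Delta(1+\delta N)\rceil$ pieces. The first condition of (1) thus holds with $N'=2\Gamma\lceil\Delta(1+\delta N)\rceil$. It remains to enforce the second.

**Lemma 13.** *Let $N=\Gamma/\eta^2$. By cancelling some assignments to hubs we can satisfy (1), while increasing each $E[r_j]$ by at most $2\delta$.*

*Proof.* Let $I_j$ indicate that $j$ exits and does not fail. Given the sets $A_i$, the variables $I_j$ and $I_{j'}$ of distinct users are independent unless the users are neighbors. So the direct load $\sum_j\mu_{jc}I_j$ of a hub $c$ has variance at most $\Gamma\nu L_c\le\eta^2L_c^2$. Its mean is at most the sum of $x_{jc}$ over users that are not short.

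Put $Y_c=\sum_j(z_{jc}+r_jx_{jc})$. A short user contributes exactly $x_{jc}$ to this sum, so $E(Y_c-L_c)_+=O(\eta)L_c$. Hence a hub lies in $H_0=\{c:Y_c>(1+\delta)L_c\}$ with probability $O(\eta/\delta)$.

Let $\bar\mu_{jc}$ be $\mu_{jc}$ plus, if $j$ may follow, the mean of $\mu_{j'c}$ over the endpoint $j'$ of its walk. For short users put $\bar\mu_{jc}=0$. This matrix is fixed by our conditioning, has row sums at most 2, and satisfies $z_{jc}\le\bar\mu_{jc}$ at hubs. Define increasing sets of hubs by
$$H_{a+1}=H_0\cup\Bigl\{c:\ \sum_jx_{jc}\sum_{c'\in H_a}\bar\mu_{jc'}>\delta L_c\Bigr\}.$$
With $\beta_a=\max_c\Pr[c\in H_a]$, Markov's inequality gives $\beta_{a+1}\le\beta_0+2\beta_a/\delta$. For small enough $\eta$, it follows that $\beta_a\le\delta$ for all $a\le1/\delta$.

Suppose we cancel all assignments to $H_a$. Afterwards $Y_c\le L_c$ if $c\in H_a$, and $Y_c\le(1+2\delta)L_c$ if $c\notin H_{a+1}$. In the remaining case, which occurs for at most one $a$, we have $Y_c\le(2+\delta)L_c$. The average of these assignments over $a=0,\dots,1/\delta-1$ has $Y_c\le(1+3\delta)L_c$. The expected cancelled fraction of a user is at most $2\delta$. ∎

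*Proof of Lemma 1.* Remove the conditioning. The expected number of pieces of $F_j$ at a light cache $c$ is at most $\Delta x_{jc}$. The exits of $j$ cost at most $\sum_{c\text{ hub}}d(j,c)x_{jc}$ in expectation. Lemma 11 and the bounds on following therefore give
$$E\Bigl[\mathrm{cost}(z)+\sum_{c\text{ light}}\lambda_c\sum_jz_{jc}\Bigr]\le(1+O(\eta))\Bigl(\rho(\gamma)\,\mathrm{cost}(x)+\sum_{c\text{ light}}\lambda_cL_c\Bigr).$$
We also have (9) and $E[r_j]=O(\delta)$. So there is a vector $b$ of the form given in (2), independent of the prices $\pi$, such that the computed configuration has expected price at most $\pi\cdot b$. With probability at least $\delta/2$ its price is at most $(1+\delta)\pi\cdot b$. We can check this, and repetition makes failure exponentially unlikely.

Finite precision suffices for the simulation. Except with exponentially small probability, it ends after polynomial time and polynomially many ticks. The charges and the speed are Lipschitz in the budget, so errors grow by at most a factor $2^{\mathrm{poly}}$. A budget near zero decreases at speed near one. Using polynomially many bits therefore changes the law of $S$ by an exponentially small amount.

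Apply Lemma 9 with target $(1+\delta)b$, and sample from the resulting combination. If some call fails, output $S=\emptyset$ and $z=0$. This satisfies (1) and adds at most $\delta$ to each $E[r_j]$. ∎

## 5 Open Problems

Is $1+2e^{-\gamma}$ also the threshold for $1\le\gamma<\gamma_0$? At $\gamma=1$ our bounds are $1+2/e$ and $2$. We would also like to handle caches with different capacities, since our proofs use a common ratio $u/m$. Finally, the constant $K$ is far too large for practice, and it would be useful to make it polynomial in $1/\varepsilon$.

## A Proofs for Section 2

### A.1 Lemma 2

Scale the weights $w_j$ so that $u=m$. Let $R_j$ be $1/\varepsilon$ times the average distance of $j$ under $x$. Remove assignments longer than $R_j$, renormalize $x$, and divide $y$ by $1-\varepsilon$, as in [15]. Then add $\varepsilon L_{cp}$ to each $y_{cp}$, allowing values above one. Now $L_{cp}\le y_{cp}/\varepsilon$, and each cache has memory and load $(1+O(\varepsilon))m$.

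We divide each page into *jobs*. Each job will have a distribution over *options*, and an option is a set of caches together with an assignment of the job's demand to them.

Fix a page and put $M=\varepsilon^{-2}$. Call $j$ *rich* if the ball of radius $R'_j=5MR_j$ around it has $y$-mass at least $M$. Otherwise call it *poor*.

**Rich users.** Scan these in increasing order of $R'_j$, and make a user a center if its ball shares no cache with the ball of an earlier center. Each rich $j$ can then join a center $r$ with $R'_r\le R'_j$ and $d(j,r)\le2R'_j$. Suppose the group of $r$ has weight $W$, loads $L^r_c$ and ball $B_r$. Split it into $\lceil\varepsilon W\rceil$ identical jobs, each of weight at most $1/\varepsilon$. A job goes entirely to cache $c$ with probability
$$\frac{L^r_c+\varepsilon y_c\mathbf 1[c\in B_r]}{W+\varepsilon y(B_r)} .$$
The group's expected load at $c$ is at most the numerator. Since $\varepsilon y(B_r)\ge1/\varepsilon$, its expected number of copies at $c$ is at most $\varepsilon$ times the numerator. The balls of a page are disjoint. So all rich groups together use $O(\varepsilon m)$ memory per cache, and $O(\varepsilon m)$ load beyond their fractional load. Their expected cost is $O(\sum_jw_jR'_j)=O(Z/\varepsilon^3)$.

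**Poor users.** Join two poor users if their supports share a cache. Each component is a job, and different components have disjoint supports.

We claim that the support of a job has mass less than $M$. Let $j$ have the largest radius $R$ in the job. It suffices to show that the support lies within $5MR$ of $j$. If not, then $R>0$. Adjacent users are within $2R$, so for each $a=0,\dots,M-1$ the job has a user at distance in $[5aR,(5a+2)R]$ from $j$. Their supports are disjoint, have mass at least one each, and lie in the ball of $j$. This contradicts the choice of $j$ as a poor user. It also follows that the job has weight at most $M/\varepsilon$.

We next find options within this support that open $c$ with probability at most $y_c$, increase no expected load, and have expected cost at most three times the fractional cost. By Lemma 9, it suffices to find, for prices $f_c,\lambda_c\ge0$, an option of total price at most
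$$\sum_cf_cy_c+\sum_{j,c}w_jx_{jc}\tilde d_{jc},\qquad\text{where }\tilde d_{jc}=3d(j,c)+\lambda_c.\tag{10}$$

We adapt the method of [14]. Raise values $v_j$ at a common rate. Cache $c$ becomes tight when $\sum_jw_j(v_j-\tilde d_{jc})_+=f_c$. A user stops as soon as $v_j\ge\tilde d_{jc}$ for some tight $c$, which is its witness. By weak duality, $\sum_jw_jv_j$ is at most (10).

Scan the tight caches in increasing order of $\lambda_c$. Open a cache unless some user contributes positively both to it and to an open cache. For a user that contributes to an open cache, or whose witness is open, $v_j$ pays for its contribution and its connection.

Any other user $j$ has a witness $c$ that shares a contributor $j'$ with an open cache $c'$, where $\lambda_{c'}\le\lambda_c$. User $j'$ stopped no later than the time $c$ became tight, so $v_{j'}\le v_j$. Hence
$$3\bigl(d(j,c')+\lambda_{c'}\bigr)\le(v_j-\lambda_c)+(v_{j'}-\lambda_c)+(v_{j'}-\lambda_{c'})+3\lambda_{c'}\le3v_j .$$
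The option thus has price at most $\sum_jw_jv_j$, as required.

Finally, condition the resulting distribution on opening at most $M/\varepsilon$ caches. This raises all expectations by at most a factor $1/(1-\varepsilon)$.

**Choosing the options.** View each option as a column, with one memory row and one load row per cache. Its entries sum to at most $\Lambda=2/\varepsilon^3$. We round the option probabilities as in [2].

Suppose $n$ of them are fractional. They belong to at most $n/2$ jobs. Fewer than $n/2$ rows have total entry above $2\Lambda$ in these columns. So some nonzero direction preserves those rows and the total probability of each job. Move along it, with the sign that does not increase the cost, until another variable becomes integral. Repeat until none is fractional.

A row changes only after its total over the fractional columns is at most $2\Lambda$. It therefore rises by at most $2\Lambda\le\varepsilon m$. ∎

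### A.2 Theorem 2

For every constant $\zeta>0$, approximating Set Cover on $n$ elements within $(1-\zeta)\ln n$ is NP-hard [8]. We use repeated covering, as in [10, 13].

Suppose the algorithm exists. By repeating it and slightly increasing $\rho'$, we may assume that its cost bound holds with high probability, and that $\rho'=1+2e^{-\gamma''}$ with $\gamma''>\gamma$. Choose an integer $B$ with $\gamma'=\gamma+K/B<\gamma''$, and put $\vartheta=\gamma''/\gamma'>1$.

Take a Set Cover instance with sets indexed by $\mathbb Z_s$, and guess its optimum $k$. Create a cache for each element of $\mathbb Z_s$, and $B$ pages for each shift $a\in\mathbb Z_s$. Each page has one user per element to be covered. For a page of shift $a$, this user is at distance 1 from cache $i+a$ if set $i$ contains the element, and at distance 3 from the other caches. Any two caches, and any two users, are at distance 2. This is a metric.

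Let $m=kB$, and let $u$ be the total number of users. The shifts of an optimal cover give a feasible solution in which every user pays 1.

Suppose the algorithm stores page $p$ in $b_pk>0$ caches, and the corresponding sets miss a fraction $f_p$ of the elements. Averaged over pages, $b_p$ is at most $\gamma'$ and $f_p$ is at most $e^{-\vartheta\gamma'}$. Some page therefore satisfies
$$f_p\le e^{-\vartheta\gamma'}\bigl(1-\vartheta(b_p-\gamma')\bigr).$$
This implies both $f_p\le e^{-\vartheta b_p}$ and $b_p\le\gamma'+1$.

Take that page's sets, and repeat on the uncovered elements with the same $k$. All rounds before the last use at most $(k/\vartheta)\ln n$ sets in total, and the last uses at most $(\gamma'+1)k$. This approximates Set Cover within $(\ln n)/\vartheta+O(1)$, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
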